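# High Probability Guarantees for Large-Step Random Reshuffling on Convex and Weakly Convex Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze a single run of *random reshuffling* (RR) for $T$ epochs on $n$ components that are $L$-smooth and $\rho$-weakly convex. The gradient errors satisfy only a variance-type bound, and nothing is clipped. Our guarantees hold with probability $1-\delta$ for constant step sizes up to order $\min\{1/(L\log^2(nT/\delta)),\,1/(n\rho)\}$, compared with $1/(nL)$ in the theory of Yu and Li. For convex components and these step sizes, the averaged iterate satisfies the best known in-expectation bound, up to an absolute constant, for every $\delta\ge e^{-T}$. This separates RR from sampling with replacement in a regime where their in-expectation bounds coincide. With unit problem parameters, large even $n$, $2\le T\le n^{1/3}$ and $\delta=e^{-T}$, RR has error $O(1/\sqrt{nT})$, while every with-replacement method that ignores sample labels has worst-case error $\Omega(1/\sqrt n)$. For nonconvex components, we prove a corresponding bound on the gradient of the Moreau envelope. We also give a stopping criterion that uses no extra gradients and guarantees stationarity of the last iterate in this sense.

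## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{j=1}^n f_j(x).\tag{1}$$

In epoch $t$, RR draws a fresh uniform permutation $(j_0,\dots,j_{n-1})$ of $[n]$ and computes

$$x_t^0=x_t,\qquad x_t^{k+1}=x_t^k-\alpha\nabla f_{j_k}(x_t^k)\quad(0\le k<n),\qquad x_{t+1}=x_t^n.\tag{2}$$

Yu and Li [23] showed that one run of RR is reliable without any tail assumption, and that the gradients accumulated in an epoch tell when to stop. Their analysis requires $\alpha\le1/(4nL)$. At this step size, a whole epoch is a perturbation of one gradient descent step. Stochastic gradient descent (SGD) can take steps $n$ times larger, which is the source of its advantage over gradient descent. We study single runs of RR in this larger range.

### 1.1 Related Works and Motivations

**Bounds in expectation.** The standard analyses for general convex and nonconvex components [16, 19] use $\alpha=O(1/(nL))$. Nagaraj, Jain and Netrapalli [18] reached larger steps for convex components with bounded gradients, using algorithmic stability. Liu [14] recently treated general smooth convex components. For $\alpha\le1/(6L)$, the averaged iterate $\bar x$ satisfies

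$$\mathbb E f(\bar x)-f^*=O\Big(\frac{D^2}{\alpha nT}+\min\{\alpha,\alpha^2nL\}\,\sigma_*^2\Big),\tag{3}$$

where $D=\|x_0-x^*\|$ and $\sigma_*^2=\frac1n\sum_j\|\nabla f_j(x^*)\|^2$. Liu also allows unequal smoothness constants, which we do not pursue. Chen and Zhang [3] give a last-iterate version in expectation, and [5] surveys the area. For moderate $T$, the tuned form of (3) equals the SGD bound. Safran and Shamir [21] show that on ill-conditioned problems, RR needs many epochs to gain in expectation.

**High probability bounds.** The results of [1, 15] assume bounded gradients or gradient errors. Yu and Li [23] remove such assumptions at step sizes $O(1/(nL))$. Their bound contains a logarithmic factor, which they attribute to a union bound. For sampling with replacement, clipping gives logarithmic dependence on $1/\delta$ under bounded variance [8].

**Motivations.** Markov's inequality applied to (3) loses a factor $1/\delta$. The argument of [23] freezes the gradients at the start of an epoch, and is unavailable when $\alpha nL\gg1$. We ask whether RR remains reliable at large steps, and whether it is more reliable than independent sampling. We know of no earlier bound logarithmic in $1/\delta$ for RR at these step sizes under our assumptions.

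### 1.2 Main Contributions

All upper bounds use Assumption 2.1 and the step size condition (5).

**Convex components.** Theorem 3.2 proves (3) with probability $1-\delta$, with the noise term multiplied only by $1+\log(1/\delta)/T$. Proposition 3.3 shows that this factor is sharp for the average gap along the run, over a wide range of $\delta$. It also shows that, in a stated parameter range, with-replacement methods that ignore sample labels must lose a factor $\sqrt{\log(1/\delta)}$. This includes methods with clipping, momentum or robust averaging.

**Nonconvex components.** Theorem 3.4 bounds the gradient of the Moreau envelope. With tuned parameters, it reaches $O(\varepsilon)$ after

$$O\Big(n\log\frac1\delta+\frac{\Delta}{\varepsilon^2}\Big[n\rho+L\min\{n,m^2\}+\min\Big\{\frac{\rho\bar\sigma^2}{\varepsilon^2},\frac{\sqrt{n\rho L}\,\bar\sigma}{\varepsilon}\Big\}\Big]\Big)\tag{4}$$

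gradient evaluations. Here $\Delta=f(x_0)-f^*$, $\bar\sigma^2$ is the variance bound at level $f(x_0)$, and $m=O(\log(2nT/\delta))$. For $\rho=L$, this gives the guarantee of [23] without its multiplicative logarithm. For $\rho\ll L$, the envelope gradient is a weaker measure than $\|\nabla f\|$.

**Stopping criterion.** Accumulating gradients over blocks of epochs gives a stopping test at large steps. For $\varepsilon^2\le\rho\Delta$, it returns a last iterate with envelope gradient $O(\varepsilon)$ within the budget (4), with $n\rho$ replaced by $n\rho m$.

## 2 Concentration Properties of Random Reshuffling

**Assumption 2.1.** *Each $\nabla f_j$ is $L$-Lipschitz, and each $f_j+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$. Moreover, $f^*=\inf f>-\infty$, and for some $0\le\mathsf A\le4L$ and $\mathsf B\ge0$,*

$$\sigma^2(x):=\frac1n\sum_j\|\nabla f_j(x)-\nabla f(x)\|^2\le\mathsf A(f(x)-f^*)+\mathsf B\quad\text{for all }x.$$

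Smoothness always allows $\rho=L$. If the components are bounded below, as in [23], the variance bound holds with $\mathsf A=2L$ and $\mathsf B=2L(f^*-\frac1n\sum_j\inf f_j)$. If they are convex and $f$ has a minimizer, it holds with $\mathsf A=4L$ and $\mathsf B=2\sigma_*^2$.

Fix $T\ge1$ and $\delta\in(0,1)$, and put

$$\eta=n\alpha,\qquad\omega=\alpha\min\{1,\eta L\},\qquad\bar T=T+\log\tfrac1\delta,\qquad m=\big\lceil\log(50n^3T/\delta)\big\rceil.$$

Our step size condition is

$$\alpha L\min\{n,m^2\}\le c,\qquad\eta\rho\le c.\tag{5}$$

Here $c\le1/16$ is a sufficiently small absolute constant, chosen last. The symbols $C$ and $\lesssim$ denote absolute constants that do not depend on $c$.

We use two published inequalities.

- **Freedman [7].** Let a martingale $X_l$ start at zero, with increments bounded by $b$ and total predictable variance $V$. For fixed $v,s>0$,
$$\mathbb P\big(\max_l|X_l|>\sqrt{2vs}+bs,\ V\le v\big)\le2e^{-s}.$$
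- **Bernstein without replacement.** Sample $q$ vectors without replacement from a centered population with norms at most $b$ and mean square norm $v$. With probability at least $1-2e^{-s}$, their mean has norm $\lesssim\sqrt{vs/q}+bs/q$. This follows from Pinelis's exponential moment bound [20] and the convex comparison principle [11, 9].

The rest of this section concerns one epoch from a fixed point, so we drop $t$. A sequence $u_k$ is *predictable* if $u_k$ depends only on $j_0,\dots,j_{k-1}$. We write $\mathbb E_k$ for expectation given these indices, and define

$$W(a,u)=\max_{l\le n}\Big|\sum_{k<l}\langle a_k,u_k\rangle\Big|.$$

### 2.1 Adaptive Sums

The first lemma shows why no clipping is needed. Each outlier occurs exactly once, so the total effect of the outliers is bounded deterministically. The splitting is familiar from Rademacher sums [17].

**Lemma 2.2.** *Let $\sum_j\xi_j=0$ and $\sum_j\|\xi_j\|^2\le1$. Let $u_k$ be predictable with $\|u_k\|\le1$. Then $W=W((\xi_{j_k}),u)$ satisfies $W^2\le n$ and $\mathbb E e^{W^2/C}\le2$.*

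*Proof.* The first claim is Cauchy–Schwarz. For the second, it suffices to show $\mathbb P(W>C\sqrt s)\le4e^{-s}$ for $s\ge1$.

Put $b=1/\sqrt s$. The vectors with $\|\xi_j\|>b$ have total norm at most $\sqrt s$. Replace them by zero, keeping the $u_k$ unchanged. This changes $W$ by at most $\sqrt s$. We now have $\|\xi_j\|\le b$ and $\|\sum_j\xi_j\|\le\sqrt s$.

Generate the permutation $\pi$ by sorting independent standard exponentials $E_1,\dots,E_n$ in increasing order. The spacings are independent of $\pi$ and have means $1/(n-k)$. Hence

$$\sum_k\|\mathbb E_k\xi_{j_k}\|=\mathbb E[\Gamma_1\mid\pi],\qquad\sum_k\mathbb E_k\|\xi_{j_k}\|^2=b\,\mathbb E[\Gamma_2\mid\pi],$$

where

$$\Gamma_1=\int_0^\infty\Big\|\sum_j\xi_j\mathbf 1\{E_j>y\}\Big\|\,dy,\qquad\Gamma_2=\frac1b\sum_j\|\xi_j\|^2E_j.$$

We have $\mathbb E\Gamma_1\le\int_0^\infty(\sqrt s\,e^{-y}+e^{-y/2})\,dy\le3\sqrt s$ and $\mathbb E\Gamma_2\le\sqrt s$.

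Each $\Gamma_i$ is $\|\xi_j\|$-Lipschitz in $E_j$. Let $E_j'$ be an independent copy of $E_j$. By symmetrization, the conditional moment generating function of the $j$th Doob increment at $\theta=\sqrt s/2$ is at most

$$\mathbb E\cosh\big(\theta\|\xi_j\|(E_j-E_j')\big)=(1-\theta^2\|\xi_j\|^2)^{-1}\le e^{2\theta^2\|\xi_j\|^2}.$$

Thus $\mathbb E e^{\theta(\Gamma_i-\mathbb E\Gamma_i)}\le e^{s/2}$. Jensen's and Markov's inequalities give $\mathbb E[\Gamma_i\mid\pi]\le\mathbb E\Gamma_i+3\sqrt s$ except with probability $e^{-s}$.

On both events, the conditional means contribute at most $6\sqrt s$ to $W$, and the predictable variance is at most $4$. The martingale increments are bounded by $2b$, so Freedman's inequality finishes the proof. ∎

For vectors that vary during the epoch, a bound with logarithms will suffice.

**Lemma 2.3.** *Let $\zeta_{j,k}$ be deterministic, with $\sum_j\zeta_{j,k}=0$ and $\|\zeta_{j,k}\|\le b$. Put $S^2=\frac1n\sum_{j,k}\|\zeta_{j,k}\|^2$. For predictable $u_k$ with $\|u_k\|\le1$, with probability at least $1-8ne^{-m}$,*

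$$W((\zeta_{j_k,k}),u)^2+\sum_k\|\zeta_{j_k,k}\|^2\lesssim m^2S^2+m^4b^2.$$

*Proof.* Let $s_k^2=\frac1n\sum_j\|\zeta_{j,k}\|^2$. The indices unused at time $k$ form a uniform sample of size $n-k$. Apply Bernstein's inequality to the vectors and to their centered squared norms. Except with probability $4ne^{-m}$, for all $k$,

$$\|\mathbb E_k\zeta_{j_k,k}\|\lesssim s_k\sqrt{\frac m{n-k}}+\frac{bm}{n-k},\qquad\mathbb E_k\|\zeta_{j_k,k}\|^2\lesssim s_k^2+\frac{b^2m}{n-k}.$$

Since $\sum_k1/(n-k)\le m$, the sums over $k$ are $\lesssim mS+m^2b$ and $\lesssim S^2+m^2b^2$, respectively. Now apply Freedman's inequality with $s=m$ to the centered versions of $\langle\zeta_{j_k,k},u_k\rangle$ and $\|\zeta_{j_k,k}\|^2$. The conditional variance of the latter is at most $b^2\mathbb E_k\|\zeta_{j_k,k}\|^2$. ∎

### 2.2 Components Already Visited

For $F\in\{f,f_1,\dots,f_n\}$, the function $\tilde F=F+\frac\rho2\|\cdot\|^2$ is convex and $2L$-smooth. Define

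$$\mathcal D_F(x,z)=\tilde F(x)-\tilde F(z)-\langle\nabla\tilde F(z),x-z\rangle,\qquad M_F(x,z)=\mathcal D_F(x,z)+\mathcal D_F(z,x).$$

Cocoercivity gives $\|\nabla\tilde F(x)-\nabla\tilde F(z)\|^2\le2LM_F(x,z)$. Let $w=x-z$, and let $a$ be any vector. Expanding the square and using $\alpha L\le1/6$ gives

$$\|w-\alpha(\nabla F(x)-\nabla F(z)+a)\|^2\le(1+3\alpha\rho)\|w\|^2-\alpha M_F(x,z)-2\alpha\langle a,w\rangle+3\alpha^2\|a\|^2.\tag{6}$$

In particular, under (5), any composition of at most $n$ component steps is $2$-Lipschitz.

Martingale arguments control the loss at $x^k$ only on the components not yet visited. The next lemma controls the others. It uses the stability of SGD [10]. High probability bounds based on uniform stability [2] need a uniform bound on each sample's influence. We avoid that requirement by counting permutations.

**Lemma 2.4.** *Suppose Assumption 2.1 and (5) hold. Fix $h>0$ and $1$-Lipschitz functions $\phi_1,\dots,\phi_n$. Put $\beta_i=\|x^{i+1}-x^i\|$. With probability at least $1-3n^2e^{-m}$,*

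$$\frac1n\#\Big\{(i,k):\phi_{j_i}(x^k)>3h,\ \beta_i\le\frac h{2m}\Big\}\lesssim\#\{k:\phi_{j_k}(x^k)>h\}+m^2,$$

*where $0\le i,k<n$.*

*Proof.* Let $S_k$ be the number of $i<k$ for which $(i,k)$ is counted on the left. Let $U_k=\#\{i\ge k:\phi_{j_i}(x^k)>h\}$. Fix $k$ and an integer $0\le q\le n$. Let $\mathcal A$ be the set of permutations with

$$U_k=q,\qquad S_k\ge S:=m+\Big\lceil\frac{3n(q+m)}{n-k}\Big\rceil.$$

Given $\pi\in\mathcal A$, select $m$ of the entries counted by $S_k$. Remove them, and insert them anywhere among the last $n-k$ entries, keeping the relative order of all other entries. This yields a permutation $\pi'$, and there are at least $\binom Sm(n-k)^m$ choices.

Let $y$ be the iterate after $k-m$ steps of $\pi'$. Omitting step $i$ adds at most $\beta_i$ to the distance from the original trajectory. All later steps together expand distances by at most a factor $2$. Hence $\|y-x^k\|\le2m\cdot h/(2m)=h$.

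Consider the labels $j$ among the last $n-k+m$ entries of $\pi'$ that satisfy $\phi_j(y)>2h$. This set is determined by $\pi'$. It contains all moved labels, and each of its other labels is counted by $U_k$. So it has at most $q+m$ elements.

To recover $\pi$ and the choices from $\pi'$, it suffices to specify the moved labels and their original positions. There are at most $\binom{q+m}mn^m$ possibilities. Therefore

$$\frac{|\mathcal A|}{n!}\le\frac{\binom{q+m}mn^m}{\binom Sm(n-k)^m}\le\Big(\frac{n(q+m)}{(S-m)(n-k)}\Big)^m\le3^{-m}.$$

Take a union bound over $k$ and $q$. Except with probability $2n^2e^{-m}$, the left side of the lemma is at most

$$\sum_k\frac{S_k+U_k}n\le4\sum_k\frac{U_k+m}{n-k}\le4\sum_k\mathbb E_kI_k+4m^2,\qquad I_k=\mathbf 1\{\phi_{j_k}(x^k)>h\}.$$

Finally, $\mathbb E_ke^{-I_k}\le e^{-\mathbb E_kI_k/2}$. Markov's inequality therefore gives $\sum_k\mathbb E_kI_k\le2\sum_kI_k+2m$ except with probability $e^{-m}$. ∎

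## 3 High Probability Sample Complexity Guarantees

For $\lambda>0$ with $\lambda\rho\le1/2$, the Moreau envelope of $f$ is

$$f_\lambda(x)=\min_p\Big\{f(p)+\frac{\|p-x\|^2}{2\lambda}\Big\}.$$

Its minimizer $p=\operatorname{prox}_\lambda(x)$ satisfies $\nabla f_\lambda(x)=(x-p)/\lambda=\nabla f(p)$, and $\nabla f_\lambda$ is $1/\lambda$-Lipschitz. The norm $\|\nabla f_\lambda\|$ is the standard stationarity measure for weakly convex problems [4]. It satisfies $\|\nabla f(x)\|\le(1+\lambda L)\|\nabla f_\lambda(x)\|$.

### 3.1 Approximate Descent

At large steps, we prove descent for the envelope whose parameter $\eta$ is the total step length of an epoch.

**Lemma 3.1.** *Suppose Assumption 2.1 and (5) hold. There are random variables $Z_t\in[1,3n]$, determined by epochs $0,\dots,t$, with $\mathbb E[e^{Z_t/C}\mid\text{earlier epochs}]\le2$ and the following property. Put*

$$r_t=\eta\|\nabla f_\eta(x_t)\|,\qquad\Delta_t=f_\eta(x_t)-f^*,\qquad N_t=\eta\omega Z_t(\mathsf A\Delta_t+\mathsf B).$$

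*With probability at least $1-\delta/4$, for all $t<T$ and all $y\in\mathbb R^d$,*

$$\eta\Delta_{t+1}\le\eta\Delta_t-r_t^2/8+CN_t,\tag{7}$$

$$\|x_{t+1}-y\|^2\le(1+2\eta\rho)\|x_t-y\|^2-2\eta\big(f_\eta(x_t)-f(y)\big)+C(r_t^2+N_t),\tag{8}$$

$$\frac1n\sum_{k<n}f(x_t^k)-f^*\lesssim\Delta_t+N_t/\eta.\tag{9}$$

*Proof.* Condition on the earlier epochs and drop $t$. Write

$$p=\operatorname{prox}_\eta(x),\qquad v=\nabla f(p),\qquad\xi_j=\nabla f_j(p)-v,\qquad\sigma^2=\sigma^2(p).$$

Then $r=\|x-p\|=\eta\|v\|$. Since $f(p)\le f_\eta(x)$, we also have

$$\min\{1,\eta L\}\,\alpha^2n\sigma^2Z\le N.\tag{10}$$

Let $z^0=x$ and $z^{k+1}=z^k-\alpha\nabla f(z^k)$. This path is deterministic.

*Step 1: three comparisons.* Suppose a difference sequence $w_k$ obeys (6), with forcing vectors $a_k$ and nonnegative terms $M_k$. As in [12], normalize by the running maximum: let $u_k=w_k/\max_{l\le k}\|w_l\|$, with $0/0=0$. Summation by parts gives

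$$\Big|\sum_{k<l}\langle a_k,w_k\rangle\Big|\le2W(a,u)\max_k\|w_k\|.$$

Sum (6), use $\eta\rho\le1/16$, and apply Young's inequality. This yields

$$\max_{k\le n}\|w_k\|^2+\alpha\sum_kM_k\lesssim\|w_0\|^2+\alpha^2W(a,u)^2+\alpha^2\sum_k\|a_k\|^2.\tag{11}$$

We apply (11) to three pairs:

| $w_k$ | $a_k$ |
|---|---|
| $z^k-p$ | $v$ |
| $x^k-p$ | $v+\xi_{j_k}$ |
| $x^k-z^k$ | $\xi_{j_k}+\zeta_{j_k,k}$ |

Here $\zeta_{j,k}=\nabla f_j(z^k)-\nabla f(z^k)-\xi_j$. Let $u$ and $u'$ be the predictable normalized sequences for the last two rows. Define

$$Z=1+\frac{W((\xi_{j_k}),u)^2+W((\xi_{j_k}),u')^2}{n\sigma^2},$$

with $Z=1$ if $\sigma=0$. Lemma 2.2 and Hölder's inequality give the stated properties of $Z$.

From now on, let $R=\max_k\|x^k-p\|$ and $M_k=M_{f_{j_k}}(x^k,p)$. The first two rows give

$$\max_k\|z^k-p\|^2+\alpha\sum_kM_f(z^k,p)\lesssim r^2,\tag{12}$$

$$R^2+\alpha\sum_kM_k\lesssim Q:=r^2+\alpha^2n\sigma^2Z.\tag{13}$$

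Since $M_k\le2LR^2$ and $\eta\rho\le\min\{1,\eta L\}$, (10) also gives

$$\alpha\sum_kM_k+\eta\rho R^2\lesssim r^2+N.\tag{14}$$

The vector $\zeta_{j,k}$ equals $\nabla\tilde f_j(z^k)-\nabla\tilde f_j(p)$ minus its average over $j$. By cocoercivity and (12), Lemma 2.3 applies with $b\lesssim Lr$ and $S^2\lesssim Lr^2/\alpha$. Put $\chi=\|x^n-z^n\|$. Except with probability $8ne^{-m}$, the third row gives

$$\chi^2\lesssim\alpha^2n\sigma^2Z+(\alpha Lm^2+\alpha^2L^2m^4)r^2.\tag{15}$$

There is also a deterministic bound. Since $\sum_k\nabla f_{j_k}(p)=nv$, smoothness gives $\chi\le\eta L(R+\max_k\|z^k-p\|)$. Thus $\chi^2\lesssim(\eta L)^2Q$.

Fix a small $c_1\in(0,1)$ and require $c\le c_1$. If $\eta L\le c_1$, use the deterministic bound. Otherwise (5) forces $\alpha Lm^2\le c$, and we use (15). In both cases,

$$\chi^2\lesssim c_1r^2+N/c_1.\tag{16}$$

*Step 2: proof of (7).* Smoothness and weak convexity give

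$$f(z^{k+1})\le f(p)+\frac{\|z^k-p\|^2-\|z^{k+1}-p\|^2}{2\alpha}+\frac\rho2\|z^k-p\|^2.$$

The values $f(z^k)$ are nonincreasing. Averaging and using (12), we obtain

$$f(z^n)\le f(p)+\frac{r^2-\|z^n-p\|^2}{2\eta}+C\rho r^2.$$

Test the minimum defining $f_\eta(x^n)$ at $z^n$ and at $p$, and add the two bounds. Since $f_\eta(x)=f(p)+r^2/(2\eta)$,

$$\begin{aligned}4\eta\big(f_\eta(x^n)-f_\eta(x)\big)&\le-r^2+\chi^2+\|x^n-p\|^2-\|z^n-p\|^2+C\eta\rho r^2\\&\le-\tfrac34r^2+C\chi^2+C\eta\rho r^2.\end{aligned}$$

Choose $c_1$ to be a sufficiently small absolute constant. Then (16) gives (7).

*Step 3: proof of (8).* Let $g=\frac1n\sum_k\nabla f_{j_k}(x^k)=(x-x^n)/\eta$. By (12) and (16), $\eta^2\|g\|^2\lesssim r^2+N$. Weak convexity and $\mathcal D_{f_{j_k}}(p,x^k)\le M_k$ give

$$f_{j_k}(p)-f_{j_k}(y)\le\langle\nabla f_{j_k}(x^k),p-y\rangle+M_k+\frac\rho2\|y-x^k\|^2.$$

Every component occurs exactly once. Averaging therefore gives, simultaneously for all $y$,

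$$f(p)-f(y)\le\langle g,x-y\rangle+r\|g\|+\frac1n\sum_kM_k+\rho\|x-y\|^2+\rho(R+r)^2.$$

Insert this into the expansion of $\|x-\eta g-y\|^2$. Then (14) and $2\eta f(p)=2\eta f_\eta(x)-r^2$ give (8).

*Step 4: proof of (9).* Note that $r^2\le2\eta(f_\eta(x)-f^*)$. If $\eta L\le1$, then (9) follows from (10), (13) and the smoothness bound $f(x^k)-f^*\le2(f(p)-f^*)+LR^2$.

Suppose $\eta L>1$. Then $\alpha Lm^2\le c$ and $Q\le r^2+N$. Since $f(x^k)\le f(p)+rR/\eta+\mathcal D_f(x^k,p)$, it suffices to prove

$$\alpha\sum_k\mathcal D_f(x^k,p)\lesssim Q.\tag{17}$$

Let $\phi_j=\sqrt{\mathcal D_{f_j}(\cdot,p)/L}$. A nonnegative $2L$-smooth function $F$ satisfies $\|\nabla F\|^2\le4LF$. Hence $\phi_j$ is $1$-Lipschitz. As $\phi_j(p)=0$, we have $\phi_j(x^k)\le R$.

Put $Q_0=r^2+\alpha^2n\sigma^2$. The Lipschitz bound on compositions of steps gives

$$R\le2\Big(r+\alpha\sum_j\|\nabla f_j(p)\|\Big)\le6\sqrt{nQ_0}.$$

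So we may assume $Q_0>0$. Apply Lemma 2.4 at the levels $h_l=2^l\sqrt{Q_0/n}$ with $1\le2^l<2n$. There are at most $n$ levels, so the failure probability is at most $3n^3e^{-m}$.

Consider $\phi=\phi_{j_i}(x^k)$. Either $\phi\le3h_0$, or $3h_l<\phi\le6h_l$ for one of these levels. In the second case, either $\phi\le12m\beta_i$ or the pair $(i,k)$ is counted by Lemma 2.4 at level $h_l$. Multiply the lemma by $h_l^2$ and sum over the levels with $3h_l<R$. The sums are geometric, so

$$\frac1n\sum_{i,k}\phi_{j_i}(x^k)^2\lesssim Q_0+m^2\sum_i\beta_i^2+\sum_k\phi_{j_k}(x^k)^2+m^2R^2.$$

Cocoercivity and (13) give

$$\sum_i\beta_i^2\le3\alpha^2\Big(2L\sum_kM_k+n\rho^2R^2+n\|v\|^2+n\sigma^2\Big)\lesssim Q.$$

Multiplying the previous bound by $\alpha L$ now proves (17).

The total failure probability over all epochs is at most $11n^3Te^{-m}\le\delta/4$. ∎

**The good event.** For a fixed interval $I$ of epochs, the exponential moment bound gives $\mathbb P(\sum_{t\in I}Z_t>C(|I|+s))\le e^{-s}$. Fix any partition of the epochs into intervals, called blocks. With probability at least $1-\delta$, inequalities (7)–(9) hold together with

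$$\sum_{t<T}Z_t\lesssim\bar T,\qquad\max_{t<T}Z_t\lesssim m,\qquad\sum_{t\in I}Z_t\lesssim|I|+m\ \text{ for each block }I.\tag{18}$$

The remaining upper bounds are deterministic consequences of this event. On it, (5) and $Z_t\le3n$ give

$$\omega\mathsf AZ_t\lesssim\alpha L\min\{n,m\}\le c.\tag{19}$$

### 3.2 Convex Components

**Theorem 3.2.** *Let each $f_j$ be convex and $L$-smooth, let $x^*$ minimize $f$, and suppose $\alpha L\min\{n,m^2\}\le c$. With probability at least $1-\delta$,*

$$\frac1{nT}\sum_{t<T}\sum_{k<n}\big(f(x_t^k)-f^*\big)\lesssim\frac{D^2}{\alpha nT}+\min\{\alpha,\alpha^2nL\}\,\sigma_*^2\Big(1+\frac{\log(1/\delta)}T\Big).\tag{20}$$

*The same bound holds for $f(\bar x)-f^*$, where $\bar x$ is the average of these iterates. If $\delta\ge e^{-T}$, a suitable $\alpha$ gives*

$$f(\bar x)-f^*\lesssim\frac{LD^2\min\{n,m^2\}}{nT}+\min\Big\{\frac{\sigma_*D}{\sqrt{nT}},\Big(\frac{L\sigma_*^2D^4}{nT^2}\Big)^{1/3}\Big\}.\tag{21}$$

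*Proof.* Take $\rho=0$, $\mathsf A=4L$ and $\mathsf B=2\sigma_*^2$. Since $\eta\Delta_0\le D^2/2$, summing (7) gives $\sum_tr_t^2\lesssim D^2+\sum_tN_t$. Summing (8) with $y=x^*$ then gives

$$\eta\sum_t\Delta_t\lesssim D^2+\sum_tN_t.$$

By (18) and (19), $\sum_tN_t\lesssim c\,\eta\sum_t\Delta_t+\eta\omega\sigma_*^2\bar T$. For small $c$, we conclude that

$$\eta\sum_t\Delta_t+\sum_tN_t\lesssim D^2+\eta\omega\sigma_*^2\bar T.$$

Now (9) gives (20), and Jensen's inequality handles $\bar x$. For (21), choose

$$\alpha=\min\Big\{\frac c{L\min\{n,m^2\}},\ \max\Big\{\frac D{\sigma_*\sqrt{nT}},\Big(\frac{D^2}{L\sigma_*^2n^2T}\Big)^{1/3}\Big\}\Big\}.\qquad∎$$

Call a with-replacement method *label-blind* if it receives independent uniform samples of the functions $f_j$, but not their indices. It may process these functions arbitrarily. Part (i) below is the classical two-point argument.

**Proposition 3.3.** *Fix $L,D,\sigma>0$. Both statements concern convex $L$-smooth components on $\mathbb R$ with $\sigma_*\le\sigma$.*

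*(i) Let $n$ be even and $\delta<1/4$. Suppose $\gamma_0=\sqrt{\log(1/(4\delta))/(3nT)}$ lies in $[2/n,\min\{1/2,LD/\sigma\}]$. For every label-blind method with $nT$ samples, there is an instance with $|x_0-x^*|=D$ on which, with probability at least $\delta$, its output has gap at least*

$$\frac{\sigma D}7\sqrt{\frac{\log(1/(4\delta))}{nT}}.$$

*(ii) Let $10$ divide $n$, let $1\le q\le n/10$ be an integer, and put $\delta=10^{-2qT}$. For every $\alpha>0$, there is an instance on which the left side of (20) is at least $\omega\sigma^2q/320$ with probability at least $\delta$.*

*Proof.* (i) Choose a multiple $\gamma$ of $2/n$ in $[\gamma_0/2,\gamma_0]$. Put $\mu=\sigma\gamma/D\le L$ and $x_0=0$. Take $f_j(x)=\frac\mu2x^2-\sigma s_jx$, where the signs $s_j\in\{\pm1\}$ have mean $\gamma$ or $-\gamma$. Then $x^*=\pm D$, and an output that does not have the sign of $x^*$ has gap at least $\sigma D\gamma/2$.

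The two sample laws have relative entropy $nT\gamma\log\frac{1+\gamma}{1-\gamma}\le3nT\gamma^2$. The Bretagnolle–Huber inequality [22, Theorem 2.2] states that any test between two laws of relative entropy $K$ errs under one of them with probability at least $e^{-K}/4$. Here this probability is at least $\delta$.

(ii) Put $\mu=\min\{L,1/(2\eta)\}$ and $a=\sigma\sqrt{n/(2q)}$. Take $f_j(x)=\frac\mu2x^2-a_jx$, where $q$ of the $a_j$ equal $a$, another $q$ equal $-a$, and the rest vanish.

With probability at least $10^{-2q}$, an epoch places all positive entries in its second fifth and all negative entries in its last fifth. On this event, for $k<n/5$,

$$x^{k+2n/5}-(1-\alpha\mu)^{2n/5}x^k\ge\alpha aq/2.$$

Hence $(x^k)^2+(x^{k+2n/5})^2\ge(\alpha aq)^2/8$. The average gap in the epoch is therefore at least $\mu\alpha^2n\sigma^2q/160\ge\omega\sigma^2q/320$. These events are independent across epochs. ∎

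**Remark.**

- Take $L=D=\sigma=1$, $n$ large and even, $2\le T\le n^{1/3}$ and $\delta=e^{-T}$. Then $m^2\lesssim\sqrt{nT}$, so RR has error $O(1/\sqrt{nT})$ on the whole class. At the same confidence, every label-blind method has worst-case error $\Omega(1/\sqrt n)$. Part (i) also shows that such a method exceeds RR's bound with at least a constant probability on some instance. Methods that use labels to store component gradients are outside this comparison.
- The last iterate cannot replace the average in (20). Take $f_j=\frac L2x^2-a_jx$ with $a_1=-a_2=\sigma\sqrt{n/2}$, the other $a_j$ zero, and $x_0=0$. With probability at least $n^{-2}$, the first epoch begins with label $2$ and ends with label $1$. If $1/n\le\alpha L\le1$, this gives $f(x_1)-f^*\gtrsim\eta L\cdot\omega\sigma^2$.
- We do not claim that the factor $m^2$ in (5) is necessary.

### 3.3 Nonconvex Components

Put $\Delta=f(x_0)-f^*$ and $\bar\sigma^2=\mathsf A\Delta+\mathsf B$.

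**Theorem 3.4.** *Suppose Assumption 2.1 and (5) hold. Let $\lambda\ge\eta$ satisfy $\lambda\rho\le1/16$ and $\eta\omega\mathsf A\bar T\le\lambda$. With probability at least $1-\delta$,*

$$\frac1T\sum_{t<T}\|\nabla f_\lambda(x_t)\|^2\lesssim\frac\Delta{\eta T}+\frac{\omega\mathsf B}\lambda\Big(1+\frac{\log(1/\delta)}T\Big).\tag{22}$$

*In particular, let $\rho>0$, $\lambda=1/(16\rho)$ and $\alpha=\Delta/(nT\varepsilon^2)$. If $nT$ is at least a sufficiently large constant times the expression in (4), these conditions hold and the right side is $O(\varepsilon^2)$.*

*Proof.* Put $\hat x_t=\operatorname{prox}_\lambda(x_t)$, $\hat r_t=\|x_t-\hat x_t\|$ and $G_t=f_\eta(x_t)-f_\lambda(x_t)\ge0$. Then $f_\eta(x_t)-f(\hat x_t)=G_t+\hat r_t^2/(2\lambda)$. Test $f_\lambda(x_{t+1})$ at $\hat x_t$ and apply (8), whose constant we call $C_0$:

$$2\lambda\big(f_\lambda(x_{t+1})-f_\lambda(x_t)\big)\le-\frac\eta{2\lambda}\hat r_t^2-2\eta G_t+C_0(r_t^2+N_t).$$

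Define

$$P_t=2\lambda(f_\lambda(x_t)-f^*)+8(C_0+1)\eta\Delta_t,\qquad Y_t=\frac\eta{2\lambda}\hat r_t^2+r_t^2+N_t.$$

Adding $8(C_0+1)$ times (7) gives $P_{t+1}+Y_t\le P_t-2\eta G_t+CN_t$. By (19),

$$N_t\le Cc\,\eta G_t+\eta\omega Z_t(\mathsf AP_t/\lambda+\mathsf B).\tag{23}$$

For small $c$, it follows that

$$P_{t+1}+Y_t\le(1+C\eta\omega\mathsf AZ_t/\lambda)P_t+C\eta\omega\mathsf BZ_t.$$

By (18) and $\eta\omega\mathsf A\bar T\le\lambda$, the product of the growth factors is at most an absolute constant. Since $P_0\lesssim\lambda\Delta$,

$$\max_{t\le T}P_t+\sum_{t<T}Y_t\lesssim\lambda\Delta+\eta\omega\mathsf B\bar T.\tag{24}$$

As $Y_t\ge\frac{\eta\lambda}2\|\nabla f_\lambda(x_t)\|^2$, this proves (22).

For the last claim, the budget (4) ensures (5), $\bar T\le2T$ and $\omega\bar\sigma^2\le\lambda\varepsilon^2/2$. These imply $\eta\le\lambda$ and $\eta\omega\mathsf A\bar T\le2\omega\mathsf A\Delta/\varepsilon^2\le\lambda$. Substitution into (22) finishes the proof. ∎

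## 4 Stopping Criterion

### 4.1 Random Reshuffling with a Block Stopping Criterion

Yu and Li [23] monitor the accumulated gradient $g_t=(x_t-x_{t+1})/\eta$ of one epoch. We monitor its partial sums over $H$ epochs. For $H=1$, this is their test. Fang, Lin and Zhang [6] use a related displacement test for SGD.

**Algorithm 1: RR with a block stopping criterion**

```
Input: initial point x_0, step size α, block length H, accuracy ε
for b = 0, 1, 2, ... do
    Run H epochs of (2) from x_{bH}
    Record ℓ_b = max over 1 ≤ l ≤ H of ‖x_{bH+l} − x_{bH}‖
    if ℓ_b ≤ αnHε then
        Set τ = (b+1)H and return x_τ
    end
end
```

The test needs one stored vector and no extra function or gradient evaluations.

Throughout this section, assume the hypotheses of (22) with $\lambda=\eta H$. Let $T\ge2H$ be a multiple of $H$, and suppose

$$\frac\Delta{\eta T}+\frac{\omega\bar\sigma^2}\lambda\Big(1+\frac mH\Big)\le c\,\varepsilon^2.\tag{25}$$

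We analyze the unstopped run on the good event for blocks of length $H$.

**Proposition 4.1.** *Under these conditions, with probability at least $1-\delta$, Algorithm 1 stops at some $\tau\le T$.*

*Proof.* Fix $1\le b<T/H$, and let $E$ be the sum of $Y_t$ over blocks $b-1$ and $b$. For an epoch $s$ in block $b-1$, put

$$K=\max_{s\le t\le(b+1)H}\|x_t-\hat x_s\|.$$

For $s\le t<(b+1)H$, the point $\operatorname{prox}_\eta(x_t)$ lies within $K+\sqrt E$ of $\hat x_s$. Weak convexity at $\hat x_s$ therefore gives

$$f_\eta(x_t)-f(\hat x_s)\ge-\frac{\hat r_s}\lambda(K+\sqrt E)-\frac\rho2(K+\sqrt E)^2.$$

Sum (8) with $y=\hat x_s$, from $s$ to the time at which $K$ is attained. This involves at most $2H$ epochs, so

$$K^2\le\hat r_s^2+4\lambda\rho K^2+4\hat r_s(K+\sqrt E)+2\lambda\rho(K+\sqrt E)^2+CE.$$

Since $\lambda\rho\le1/16$, we obtain $\ell_b^2\le4K^2\lesssim\hat r_s^2+E$. Averaging over $s$ and using $\eta/\lambda=1/H$ gives $\ell_b^2\lesssim E$.

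Now average over $b$ and apply (24) and (25):

$$\min_{1\le b<T/H}\frac{\ell_b^2}{\lambda^2}\lesssim\frac\Delta{\eta T}+\frac{\omega\mathsf B\bar T}{\lambda T}\le c\,\varepsilon^2.$$

For small $c$, some block passes the test. ∎

### 4.2 The Last Iterate Result

**Theorem 4.2.** *Under the conditions of Section 4.1, with probability at least $1-\delta$, Algorithm 1 stops at some $\tau\le T$ and $\|\nabla f_\lambda(x_\tau)\|\lesssim\varepsilon$.*

*Proof.* Let $s=\tau-H$, and write $\ell=\ell_{s/H}\le\lambda\varepsilon$ and $\hat r=\hat r_s$. All sums below run over $s\le t<\tau$. Smoothness of $f_\lambda$ gives

$$f_\eta(x_t)-f(\hat x_s)\ge G_t+\frac{\hat r^2-2\hat r\ell-\ell^2}{2\lambda}.$$

Also $\|x_\tau-\hat x_s\|^2\ge\hat r^2-2\hat r\ell$. Summing (8) with $y=\hat x_s$ yields

$$\hat r^2+2\eta\sum G_t\le4\hat r\ell+\ell^2+\tfrac18(\hat r+\ell)^2+C\sum(r_t^2+N_t).$$

By (7) and smoothness of $f_\eta$,

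$$\sum r_t^2\le8r_s\ell+4\ell^2+C\sum N_t.$$

The left side includes $r_s^2$, so $\sum r_t^2\lesssim\ell^2+\sum N_t$. Young's inequality then gives

$$\hat r^2+\eta\sum G_t\lesssim\ell^2+\sum N_t.$$

By (24) and $\eta\omega\mathsf A\bar T\le\lambda$, we have $\mathsf AP_t/\lambda\lesssim\bar\sigma^2$. Hence (18) and (23) give

$$\sum N_t\lesssim c\,\eta\sum G_t+\eta\omega\bar\sigma^2(H+m).$$

Absorbing the first term and using (25), we get $\hat r\lesssim\lambda\varepsilon$. Finally, $\|\nabla f_\lambda(x_\tau)\|\le(\hat r+\ell)/\lambda\lesssim\varepsilon$. ∎

For $\varepsilon^2\le\rho\Delta$, take $\lambda=1/(16\rho)$, a number of blocks $T/H$ of order $\rho\Delta/\varepsilon^2$, and $H\ge m$. The remaining conditions hold once $nH$ is a sufficiently large multiple of

$$nm+\frac L\rho\min\{n,m^2\}+\min\Big\{\frac{\bar\sigma^2}{\varepsilon^2},\frac{\bar\sigma}\varepsilon\sqrt{\frac{nL}\rho}\Big\}.$$

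This gives the budget (4) with $n\rho$ replaced by $n\rho m$.
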